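# Transient bounds up to the structured stability radius: trading unstructured for structured perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Hurwitz matrix with stability radius $\varepsilon_\star$ and finite structured stability radius $\delta_\star$ in the Frobenius norm, and let $K=\delta_\star/\varepsilon_\star$. We ask how fast the worst resolvent norm in the right half-plane can grow when the size $\delta$ of the structured perturbations approaches $\delta_\star$. For every complex sparsity pattern it is at most $C(K)/(\delta_\star-\delta)$. The best constant that serves for all dimensions and patterns is $C(K)=\exp((\frac12+o(1))K^2)$ as $K\to\infty$. For these structures, the matrix exponential remains bounded even at $\delta=\delta_\star$, and the critical eigenvalues are always simple. For arbitrary complex-linear structures the order of the blow-up is at most $K^2$, and we characterize those for which the pointwise form of the first-order bound holds. For real sparsity patterns the order can be exponential in the dimension, and no bound in terms of $\delta$ and the two radii exists.

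**Key words.** joint pseudospectrum, structured stability radius, structured $\varepsilon$-stability radius, resolvent bound, sparsity pattern, Kreiss constant

**AMS subject classifications.** 15A18, 15A60, 65F15, 93D09

## 1. Introduction

> *Entre deux vérités du domaine réel, le chemin le plus facile et le plus court passe bien souvent par le domaine complexe.*
>
> P. Painlevé (1900)

### 1.1. Two stability radii and the curve between them

Let $A\in\mathbb C^{n\times n}$ be a Hurwitz matrix, and let $\mathcal S\subset\mathbb C^{n\times n}$ be a complex-linear or real-linear subspace, with orthogonal projection $\Pi^{\mathcal S}$. Put

$$
\varepsilon_\delta=\min_{\Delta\in\mathcal S,\ \|\Delta\|_F\le\delta}\ \ \min_{\operatorname{Re}\lambda\ge0}\ \sigma_{\min}(A+\Delta-\lambda I).
$$

This function of $\delta$ is nonincreasing and 1-Lipschitz. Its value at $\delta=0$ is the *stability radius* $\varepsilon_\star$. Its first zero is the *structured stability radius* $\delta_\star$, which we assume to be finite; see [8] for background.

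Guglielmi and Lubich [6] introduced the *structured $\varepsilon$-stability radius*, which can be written as $\delta_\varepsilon=\max\{\delta:\varepsilon_\delta\ge\varepsilon\}$ for $0<\varepsilon<\varepsilon_\star$. They give an algorithm for $\delta_\varepsilon$ and $\varepsilon_\delta$. Their motivation is that $\delta_\star$ alone does not control transients, whereas $1/\varepsilon_\delta$ does. For example, it bounds the $L^2$ gain of $y'=(A+\Delta)y+f$ for all $\Delta\in\mathcal S$ with $\|\Delta\|_F\le\delta$.

Behind these quantities is their *joint pseudospectrum*

$$
\Lambda^{\mathcal S}_{\delta,\varepsilon}(A)=\{\lambda:\ \sigma_{\min}(A+\Delta-\lambda I)\le\varepsilon\ \text{ for some }\Delta\in\mathcal S,\ \|\Delta\|_F\le\delta\}.
$$

It contains the structured pseudospectrum $\Lambda^{\mathcal S}_\delta=\Lambda^{\mathcal S}_{\delta,0}$ and the unstructured pseudospectrum $\Lambda_\varepsilon=\Lambda^{\mathcal S}_{0,\varepsilon}$.

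### 1.2. What the end points say about the curve

The Lipschitz property gives

$$
\varepsilon_\star-\delta\le\varepsilon_\delta\le\delta_\star-\delta\qquad(0\le\delta\le\delta_\star). \tag{1.1}
$$

The lower bound is void for $\delta\ge\varepsilon_\star$, which is the range where the structure matters. This leads to two questions:

- Do $\varepsilon_\star$ and $\delta_\star$ together bound $1/\varepsilon_\delta$ on the whole interval $[0,\delta_\star)$?
- How fast can $1/\varepsilon_\delta$ blow up at $\delta_\star$?

The answers depend on the structure. Let $K=\delta_\star/\varepsilon_\star\ge1$.

*Complex sparsity patterns.* Our main result is that, in every dimension and for every pattern,

$$
\frac1{\varepsilon_\delta}\le\frac{C(K)}{\delta_\star-\delta},\qquad\text{and hence}\qquad \delta_\star-C(K)\,\varepsilon\le\delta_\varepsilon\le\delta_\star-\varepsilon. \tag{1.2}
$$

Here $C(K)\le5e^{2K^2}$, and the optimal constant grows like $\exp((\frac12+o(1))K^2)$. Moreover, $\|e^{t(A+\Delta)}\|_2$ is bounded uniformly for $t\ge0$ on the *closed* ball of radius $\delta_\star$ in $\mathcal S$. By comparison, the bound of [6, Proposition 2.1] diverges there like $1/\varepsilon_\delta$.

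*Complex-linear structures.* We always have

$$
\frac1{\varepsilon_\delta}\le\frac{\sqrt e}{\varepsilon_\star}\Bigl(1-\frac\delta{\delta_\star}\Bigr)^{-K^2}, \tag{1.3}
$$

and every integer order $m$ with $2\le m<K^2$ occurs. If $\mathcal S$ is spanned by matrices of rank 1, then (1.2) holds with a constant depending on $K$ and $\mathcal S$.

*Real sparsity patterns.* The order of the blow-up can be as large as $2^k$ in dimension $22k+11$. Even at $\delta=\delta_\star/2$, the value $1/\varepsilon_\delta$ can be arbitrarily large while $\delta_\star$ is fixed and $K$ stays bounded.

### 1.3. Related work

In control theory, the worst-case gain as a function of the uncertainty level is studied under the name of robust performance; see [12]. Inequality (1.3) is an application of Carleman's determinant inequality [3], and the resolvent estimates of section 2 are close to those of Bandtlow [1]. The new ingredient for (1.2) is a decomposition of sparse perturbations, which compares the sizes $\delta$ and $\delta/\sqrt2$. We know of no earlier bound of the form (1.2).

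The analysis of the algorithms in [6, 7] assumes that the critical eigenvalue is simple and that its eigenvectors satisfy $\Pi^{\mathcal S}(xy^*)\ne0$. For the structured distance to singularity, Gnazzo, Guglielmi, Poloni and Sicilia [4, Theorem 4] assume that the analogous projection of the singular vectors stays away from zero. Noferini and Poloni [11] describe structured minimizers through normal cones. For complex sparsity patterns we prove these nondegeneracy conditions at *global* extremizers of the critical size (Remark 3.5 and Theorem 5.2).

The real examples use two known ideas: the discontinuity of real robustness margins [2], and repeated squaring as a source of large Łojasiewicz exponents; see, e.g., [10].

### 1.4. Outline

In section 2 we reduce the problem to a fixed $\lambda$ and prove (1.3). In section 3 we prove the main result. Section 4 characterizes the structures with a pointwise first-order bound. Section 5 draws the consequences for transient dynamics and extremal perturbations. Section 6 treats real sparsity patterns.

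## 2. Resolvent bounds for complex-linear structures

**Definition 2.1.** Let $d>0$ and $K\ge1$. A matrix $M$ is *$(d,K)$-regular* if $\sigma_{\min}(M)\ge d/K$ and $M+\Delta$ is invertible for all $\Delta\in\mathcal S$ with $\|\Delta\|_F<d$. We write

$$
s(\delta)=\min\{\sigma_{\min}(M+\Delta):\ \Delta\in\mathcal S,\ \|\Delta\|_F\le\delta\}.
$$

For $\operatorname{Re}\lambda\ge0$, the matrix $M=A-\lambda I$ is $(\delta_\star,\delta_\star/\varepsilon_\star)$-regular. Lower bounds for $s(\delta)$ that depend only on $\delta,d,K$ are therefore lower bounds for $\varepsilon_\delta$.

We use the nonnegative function $\varphi(\sigma)=\sigma^2-1-2\log\sigma$. The following lemma is a matrix form of Carleman's inequality.

**Lemma 2.2.** *Let $X$ be an invertible upper triangular matrix with strictly upper triangular part $N$. Then*

$$
2\log\|X^{-1}\|_2\le1+\|N\|_F^2+\sum_j\varphi(|x_{jj}|).
$$

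*Proof.* The singular values of $X$ satisfy

$$
\sum_j\varphi(\sigma_j)=\|X\|_F^2-n-2\log|\det X|=\|N\|_F^2+\sum_j\varphi(|x_{jj}|).
$$

The left-hand side is at least $\varphi(\sigma_{\min})\ge-1-2\log\sigma_{\min}$. ∎

**Theorem 2.3 (Dimension-free resolvent bounds).** *Let $\mathcal S$ be complex-linear, let $M$ be $(d,K)$-regular, and let $0<r<1$. Then*

$$
\frac1{s(rd)}\le\frac Kd\exp\Bigl(\frac12+\frac{K^2}2\varphi(1-r)\Bigr)\le\frac{\sqrt e\,K}d\,(1-r)^{-K^2}, \tag{2.1}
$$

$$
\frac1{s(rd)}\le\frac K{d(1-r)}\exp\Bigl(\frac12+\frac{K^2r^2}{2(1-r)^2}\Bigr). \tag{2.2}
$$

*Proof.* Let $\Delta\in\mathcal S$ with $\|\Delta\|_F\le rd$, and put $T=-M^{-1}\Delta$. Then $\|T\|_F\le Kr$ and

$$
\|(M+\Delta)^{-1}\|_2\le(K/d)\,\|(I-T)^{-1}\|_2 .
$$

If $\mu\neq0$ is an eigenvalue of $T$, then $M+\Delta/\mu$ is singular. Since $\Delta/\mu\in\mathcal S$, it follows that $|\mu|\le r$. For such $\mu$,

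$$
\varphi(|1-\mu|)=|\mu|^2+2\operatorname{Re}\sum_{k\ge2}\frac{\mu^k}k\le\frac{|\mu|^2}{r^2}\,\varphi(1-r).
$$

The same series shows that $\varphi(1-r)\ge r^2$.

Let $D+N$ be a Schur form of $T$, with diagonal part $D$. Lemma 2.2 gives

$$
2\log\|(I-T)^{-1}\|_2\le1+\|T\|_F^2\,\frac{\varphi(1-r)}{r^2}\le1+K^2\varphi(1-r).
$$

Together with $\varphi(1-r)\le-2\log(1-r)$, this proves (2.1).

For (2.2), write $I-D-N=(I-D)(I-N')$. Here $N'=(I-D)^{-1}N$ is strictly upper triangular and $\|N'\|_F\le Kr/(1-r)$. Apply Lemma 2.2 to $I-N'$. ∎

Inequality (2.1) yields (1.3). Its exponent cannot be lowered by more than 1.

**Example 2.4.** Let $m\ge2$, $A=-I_m$ and $\mathcal S=\mathbb C\,(I+\nu J)$, where $J$ is the nilpotent Jordan block and $\nu>0$. Then $\varepsilon_\star=1$, and $K^2=\delta_\star^2=m+(m-1)\nu^2$ can be any number larger than $m$. For $\Delta=r(I+\nu J)$, the corner entry of $(A+\Delta)^{-1}$ has modulus $(r\nu)^{m-1}(1-r)^{-m}$. The blow-up has order $m$. At $r=1$, the exponential $e^{t(A+\Delta)}=e^{t\nu J}$ is unbounded.

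## 3. A first-order bound for sparsity patterns

A *complex sparsity pattern* is the space of all complex matrices supported on a given index set $P\subset\{1,\dots,n\}^2$. The set $P$ is arbitrary and need not be related to $A$ or $M$.

**Theorem 3.1 (First-order bound).** *For every $K\ge1$ there is a constant $C$ such that, for every dimension, every complex sparsity pattern and every $(d,K)$-regular matrix,*

$$
s(\delta)\ge\frac{d-\delta}{C}\qquad(0\le\delta<d). \tag{3.1}
$$

*The smallest such constant $C(K)$ satisfies*

$$
C(K)\le5e^{2K^2},\qquad\log C(K)=\tfrac12K^2+O(K^{4/3}\log K)\quad(K\to\infty).
$$

*The smallest constant in the first inequality of (1.2) has the same asymptotics.*

### 3.1. Descent and decomposition

Let $D^+$ denote the upper right Dini derivative. We use the standard fact that a continuous function $f$ with $D^+f\le0$ on an interval is nonincreasing there.

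**Lemma 3.2 (Rate of descent).** *Let $\mathcal S$ be complex-linear. Let $s(\delta)>0$ be attained at $\Delta$, and let $u,v$ be unit vectors with*

$$
(M+\Delta)v=s(\delta)u,\qquad u^*(M+\Delta)=s(\delta)v^*.
$$

*Then $D^+s(\delta)\le-g$, where $g=\|\Pi^{\mathcal S}(uv^*)\|_F$.*

*Proof.* For $g=0$ this follows from the monotonicity of $s$. Otherwise $E=\Pi^{\mathcal S}(uv^*)/g$ has unit norm and $u^*Ev=g$. Hence

$$
s(\delta+h)\le\|(M+\Delta-hE)v\|=s(\delta)-hg+O(h^2).\qquad∎
$$

A zero of $s$ of higher order thus requires small values of $g$. The next lemma shows that a sparse perturbation then consists of two parts, each of which nearly annihilates one of the two singular vectors.

**Lemma 3.3 (Decomposition).** *Let $\mathcal S$ be a complex sparsity pattern, let $u,v$ be unit vectors, and let $g=\|\Pi^{\mathcal S}(uv^*)\|_F$. Every $\Delta\in\mathcal S$ is an orthogonal sum $\Delta=\Delta_1+\Delta_2$ of matrices in $\mathcal S$ with*

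$$
\|u^*\Delta_1\|\le\sqrt g\,\|\Delta\|_F,\qquad\|\Delta_2v\|\le\sqrt g\,\|\Delta\|_F.
$$

*Proof.* Consider the row weights $m_i=\sum_{j:(i,j)\in P}|v_j|^2$, which also occur in the method of [5]. They satisfy $g^2=\sum_i|u_i|^2m_i$. Let $\mathcal I=\{i:m_i>g\}$. Then $\sum_{i\in\mathcal I}|u_i|^2\le g$, also in the case $g=0$.

Let $\Delta_1$ consist of the rows of $\Delta$ with indices in $\mathcal I$, and let $\Delta_2$ consist of the other rows. Only the components $u_i$ with $i\in\mathcal I$ enter $u^*\Delta_1$, which gives the first bound. For $i\notin\mathcal I$, the Cauchy–Schwarz inequality gives

$$
|(\Delta v)_i|^2\le m_i\sum_j|\Delta_{ij}|^2\le g\sum_j|\Delta_{ij}|^2.
$$

Summing over these $i$ gives the second bound. ∎

**Proposition 3.4 (Comparison of two perturbation sizes).** *Let $\mathcal S$ be a complex sparsity pattern and let $M$ be $(d,K)$-regular. If $0\le\delta<\delta'\le d$ and $0<a\le s(\delta'/\sqrt2)$, then*

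$$
\frac1{s(\delta)}\le\frac1a+\frac{\delta'^2}{a^2(\delta'-\delta)}. \tag{3.2}
$$

*Proof.* We may assume $s(\delta)<a$. Let $\tau\in[\delta,\delta')$. Take $\Delta,u,v,g$ from Lemma 3.2 at the size $\tau$, and decompose $\Delta$ by Lemma 3.3. Then

$$
\|(M+\Delta_1)v\|\le s(\tau)+\tau\sqrt g,\qquad\|u^*(M+\Delta_2)\|\le s(\tau)+\tau\sqrt g.
$$

By orthogonality, one of $\Delta_1,\Delta_2$ has norm at most $\tau/\sqrt2$. Therefore

$$
s(\tau/\sqrt2)\le s(\tau)+\tau\sqrt g. \tag{3.3}
$$

The function $y(\tau)=a-s(\tau)$ is continuous on $[\delta,\delta']$, with values in $(0,a]$. Since $a\le s(\tau/\sqrt2)$, inequality (3.3) gives $g\ge y(\tau)^2/\delta'^2$. Lemma 3.2 now shows that $D^+(1/y)\le-1/\delta'^2$. With $h=\delta'-\delta$ we obtain

$$
\frac1{y(\delta)}\ge\frac1{y(\delta')}+\frac h{\delta'^2}\ge\frac1a+\frac h{\delta'^2}.
$$

This means $s(\delta)\ge a^2h/(\delta'^2+ah)$, which is (3.2). ∎

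**Remark 3.5.** Let $d$ be the structured distance of $M$ to singularity. By (3.3), the singular vectors of global minimizers satisfy

$$
\liminf_{\tau\uparrow d}\|\Pi^{\mathcal S}(uv^*)\|_F\ge s(d/\sqrt2)^2/d^2>0.
$$

Near $d$, this is the nondegeneracy condition (24) of [4]. The proofs in this subsection also apply verbatim to a real matrix $M$ with a real sparsity pattern, since $u$ and $v$ can then be chosen real.

### 3.2. Proof of Theorem 3.1

After scaling we have $d=K$.

*(a) The explicit bound.* Since $\varphi(1-1/\sqrt2)<1.56$, inequality (2.1) allows us to take $a=\exp(-\frac12-0.78K^2)$ and $\delta'=K$ in (3.2). Thus

$$
\frac{K-\delta}{s(\delta)}\le\frac Ka+\frac{K^2}{a^2}\le2eK^2e^{1.56K^2}\le\frac2{0.44}\,e^{2K^2}\le5e^{2K^2}.
$$

The third inequality is $ex\le e^x$ with $x=0.44K^2$.

*(b) The asymptotic upper bound.* Let $K\ge4$ and $b(\delta)=\max\{1,1/s(\delta)\}$. Define

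$$
\delta_1=K/\sqrt2,\qquad\delta_{j+1}=(\delta_j+1/K)/\sqrt2.
$$

By induction $\delta_j\le2^{-j/2}K+3/K$, and hence $\delta_j+1/K\le K$. Inequality (3.2) with $\delta'=\delta_j+1/K$ and $a=1/b(\delta_{j+1})$ gives

$$
2K^3b(\delta_j)\le\bigl(2K^3b(\delta_{j+1})\bigr)^2.
$$

Using (3.2) once more with $\delta'=K$, we find for every $k\ge1$ and $\delta<K$ that

$$
\frac{K-\delta}{s(\delta)}\le\bigl(2K^3b(\delta_1)\bigr)^2\le\bigl(2K^3b(\delta_k)\bigr)^{2^k}.
$$

Choose $k$ with $K^{4/3}\le2^k<2K^{4/3}$. Then $r=\delta_k/K=O(K^{-2/3})$ and $2^k\delta_k^2\le K^2+O(K^{2/3})$. By (2.2),

$$
\log C(K)\le2^k\,O(\log K)+\frac{2^k\delta_k^2}{2(1-r)^2}\le\frac{K^2}2+O(K^{4/3}\log K).
$$

*(c) The lower bound.* We use the following case of Horn's theorem [9]: any $m$ positive numbers with product 1 are the singular values of a matrix all of whose eigenvalues equal 1.

Let $K>1$ and $\sigma=e^{-(K-1)^2/2}$. Prescribe the singular value $\sigma$ once and $\sigma^{-1/(m-1)}$ with multiplicity $m-1$. A Schur form of the resulting matrix is $I-T$ with $T$ strictly upper triangular. As $m\to\infty$,

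$$
\|T\|_F^2=(m-1)\sigma^{-2/(m-1)}+\sigma^2-m\ \longrightarrow\ \varphi(\sigma)<(K-1)^2.
$$

Take $A=\operatorname{diag}(-I_m,-K)$. Let $P$ consist of the strict upper triangle of the first block and the last diagonal position. Then $\varepsilon_\star=1$ and $\delta_\star=K$. For large $m$, the perturbation $\operatorname{diag}(T,0)$ shows that $\varepsilon_{K-1}\le\sigma$, already at $\lambda=0$. The constants in (3.1) and (1.2) are therefore at least $e^{(K-1)^2/2}$. ∎

### 3.3. The joint pseudospectrum

Theorem 3.1 gives a converse to the inclusion $\Lambda^{\mathcal S}_\delta\cup\Lambda_\varepsilon\subset\Lambda^{\mathcal S}_{\delta,\varepsilon}$ of [6]. Outside an unstructured pseudospectrum, the unstructured part of a perturbation can be traded for a structured one of proportional size.

**Corollary 3.6.** *For every complex sparsity pattern, every square matrix $A$ and every $K\ge1$,*

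$$
\Lambda^{\mathcal S}_{\delta,\varepsilon}(A)\subset\Lambda^{\mathcal S}_d(A)\cup\Lambda_{d/K}(A)\qquad\text{whenever }d>\delta+C(K)\,\varepsilon.
$$

*Proof.* If $\lambda$ lies in neither set on the right, then $A-\lambda I$ is $(d,K)$-regular. Hence $s(\delta)>\varepsilon$ by (3.1). ∎

## 4. Structures that admit a first-order bound

The case $g=0$ of Lemma 3.3 is the property that decides whether (3.1) holds.

**Definition 4.1.** A complex-linear structure $\mathcal S$ has the *decomposition property* if, for all nonzero vectors $u,v$ with $u^*Ev=0$ for every $E\in\mathcal S$,

$$
\mathcal S=\{E\in\mathcal S:u^*E=0\}+\{E\in\mathcal S:Ev=0\}. \tag{4.1}
$$

**Theorem 4.2 (Characterization).** *For a complex-linear structure $\mathcal S\subset\mathbb C^{n\times n}$, the following statements are equivalent:*

1. *For every $K\ge1$ there is a constant $C=C_{\mathcal S}(K)$ such that (3.1) holds for all $d>0$ and all $(d,K)$-regular matrices.*
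2. *$\mathcal S$ has the decomposition property.*

*Proof.* *2 implies 1.* Scale to $d=1$. We claim that there is $c>0$ with the following property. If $M$ is $(1,K)$-regular, $\Delta\in\mathcal S$, $\|\Delta\|_F\le1$, and $u,v$ are unit vectors with

$$
\|(M+\Delta)v\|\le c,\qquad\|u^*(M+\Delta)\|\le c,
$$

then $\|\Pi^{\mathcal S}(uv^*)\|_F\ge c$.

Otherwise there are sequences $M_j,\Delta_j,u_j,v_j$ along which these three norms tend to zero. We may assume $\Delta_j\to\Delta$, $u_j\to u$ and $v_j\to v$. Then $\Pi^{\mathcal S}(uv^*)=0$, and so (4.1) holds.

One of the two subspaces in (4.1) contains a matrix $E$ with $\|\Delta-E\|_F<1$. Indeed, for $\Delta=0$ take $E=0$. For $\Delta\ne0$, the orthogonal projection of $\Delta$ onto at least one of the subspaces is nonzero, and we take this projection.

Testing with $u_j$ or $v_j$ shows that $\sigma_{\min}(M_j+\Delta_j-E)\to0$. But $\|\Delta_j-E\|_F\le r<1$ for large $j$, which contradicts (2.1). This proves the claim.

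By Lemma 3.2, $D^+s\le-c$ at every point of $[0,1)$ where $s\le c$. Hence either $s(\delta)>c$, or $s$ decreases at rate at least $c$ on all of $[\delta,1)$. In both cases $s(\delta)\ge c(1-\delta)$.

*1 implies 2.* Suppose that (4.1) fails for some pair $u,v$ as in Definition 4.1. Then a linear functional $\ell$ of norm 1 on $\mathcal S$ vanishes on both subspaces. It factors through $E\mapsto Ev$ and through $E\mapsto u^*E$, so there are vectors $p,q$ with

$$
\ell(E)=p^*Ev=u^*Eq\qquad(E\in\mathcal S).
$$

Since $\ell\ne0$ and $u^*Ev=0$, the matrices $U=(p,u)$ and $V=(v,q)$ have rank 2. They satisfy

$$
U^*EV=\begin{pmatrix}\ell(E)&p^*Eq\\0&\ell(E)\end{pmatrix}.
$$

Choose $E_0\in\mathcal S$ of unit norm with $\ell(E_0)=-1$. Choose a unit upper triangular $2\times2$ matrix $L$ such that $LU^*E_0V$ is not diagonal, and put $R=VLU^*$. Then $\det(I+RE)=(1+\ell(E))^2$ for $E\in\mathcal S$. Moreover, for some $c>0$ and all $0<\delta<1$,

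$$
\|(I+\delta RE_0)^{-1}R\|_2=\|V(I_2+\delta LU^*E_0V)^{-1}LU^*\|_2\ge\frac{c\,\delta}{(1-\delta)^2}.
$$

Fix $\delta<d<1$ and $K=\|R\|_2+1$. For small $\tau>0$, the matrix $R_\tau=R+\tau I$ is invertible and $M_\tau=R_\tau^{-1}$ is $(d,K)$-regular. This holds because $\det(I+RE)$ is bounded away from zero for $\|E\|_F\le d$. We have

$$
(M_\tau+\delta E_0)^{-1}=(I+\delta R_\tau E_0)^{-1}R_\tau.
$$

Statement 1 and the limit $\tau\to0$ give $c\delta(1-\delta)^{-2}\le C/(d-\delta)$. Letting $d\to1$ and then $\delta\to1$ yields a contradiction. ∎

**Example 4.3.** Every structure spanned by matrices of rank 1 has the decomposition property, since a rank-1 matrix with $u^*Ev=0$ satisfies $u^*E=0$ or $Ev=0$. This covers complex matrices with restricted range and corange, and complex symmetric, circulant, Toeplitz and Hankel matrices. The last two classes are spanned by the matrices $(t^{j-i})$ and $(t^{i+j})$ with $t\ne0$.

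Banded Toeplitz matrices with lower bandwidth $p\le n-2$ do not have the property. Take $u=e_{p+2}$ and $v=e_1$. The nonzero functional $E_{p+1,1}=E_{p+2,2}$ vanishes on both subspaces in (4.1).

Theorem 4.2 concerns the bound at an arbitrary point $\lambda$. For the half-plane bound (1.2) we claim only that the decomposition property is sufficient.

## 5. Transient dynamics at the structured stability radius

In this section $A$ is Hurwitz, $\delta_\star$ is finite and $K=\delta_\star/\varepsilon_\star$. We write $C=C_{\mathcal S}(K)$, and for complex sparsity patterns we take $C=C(K)$. Let

$$
\mu=\max\bigl\{0,\lambda_{\max}\bigl(\tfrac12(A+A^*)\bigr)\bigr\}.
$$

**Theorem 5.1 (Transient bounds).** *Let $\mathcal S$ be complex-linear with the decomposition property, and let $\Delta\in\mathcal S$.*

*(a) The inequalities (1.2) hold with the constant $C$. If $\|\Delta\|_F<\delta_\star$, then the solution of $y'=(A+\Delta)y+f$, $y(0)=0$, satisfies*

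$$
\|y\|_{L^2(0,\infty)}\le\frac C{\delta_\star-\|\Delta\|_F}\,\|f\|_{L^2(0,\infty)}.
$$

*(b) If $\|\Delta\|_F\le\delta_\star$, then*

$$
\sup_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda\;\|(A+\Delta-\lambda I)^{-1}\|_2\le\frac C{\log2}\Bigl(2+\frac\mu{\delta_\star}\Bigr), \tag{5.1}
$$

$$
\sup_{t\ge0}\|e^{t(A+\Delta)}\|_2\le4nC\Bigl(2+\frac\mu{\delta_\star}\Bigr). \tag{5.2}
$$

*Proof.* (a) Apply (3.1) to $M=A-\lambda I$ for $\operatorname{Re}\lambda\ge0$, and use (1.1). This also shows that $C\ge1$. The $L^2$ bound follows by the Plancherel formula, as in [6, Proposition 2.2].

(b) Put $\tau=\operatorname{Re}\lambda$ and $\tau_0=\mu+2\delta_\star$. We have $\sigma_{\min}(A-\lambda I)\ge\tau-\mu$. For $\tau\ge\tau_0$ this gives

$$
\sigma_{\min}(A+\Delta-\lambda I)\ge\tau-\mu-\delta_\star\ge\tau\delta_\star/\tau_0,
$$

which proves (5.1) in this range.

Now let $\tau=\theta\tau_0$ with $0<\theta<1$, and put $d=2^\theta\delta_\star$. We show that $A-\lambda I$ is $(d,K)$-regular. For $E\in\mathcal S$ of unit norm, let $T(z)=(A-zI)^{-1}E$. Its spectral radius is at most $1/\delta_\star$ on $\operatorname{Re}z=0$ and at most $1/(2\delta_\star)$ on $\operatorname{Re}z=\tau_0$.

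The three-lines theorem, applied to the bounded holomorphic function $\operatorname{tr}T(z)^j$, gives $|\operatorname{tr}T(\lambda)^j|\le nd^{-j}$. The spectral radius of $T(\lambda)$ equals $\limsup_j|\operatorname{tr}T(\lambda)^j|^{1/j}$, and so it is at most $1/d$. Hence no structured perturbation of norm less than $d$ makes $A-\lambda I$ singular. The three-lines theorem also gives

$$
\|(A-\lambda I)^{-1}\|_2\le\varepsilon_\star^{\theta-1}(2\delta_\star)^{-\theta}=K^{1-\theta}/d\le K/d.
$$

Thus (3.1) applies and yields

$$
\|(A+\Delta-\lambda I)^{-1}\|_2\le\frac C{(2^\theta-1)\delta_\star}\le\frac{C\,\tau_0}{\tau\,\delta_\star\log2}.
$$

This proves (5.1). By the Kreiss matrix theorem [13, Chapter 18], the left-hand side of (5.2) is at most $en$ times that of (5.1). Since $e/\log2<4$, we obtain (5.2). ∎

We call $(\Delta_\star,\omega)\in\mathcal S\times\mathbb R$ an *extremal pair* if $\|\Delta_\star\|_F=\delta_\star$ and $\mathrm i\omega$ is an eigenvalue of $A+\Delta_\star$.

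**Theorem 5.2 (Nondegeneracy of extremal pairs).** *Let $\mathcal S$ be complex-linear and spanned by matrices of rank 1. For every extremal pair, the eigenvalue $\mathrm i\omega$ is simple. Its left and right unit eigenvectors $x,y$, normalized by $x^*y>0$, satisfy*

$$
\Pi^{\mathcal S}(xy^*)\ne0,\qquad\Delta_\star=\delta_\star\,\frac{\Pi^{\mathcal S}(xy^*)}{\|\Pi^{\mathcal S}(xy^*)\|_F}.
$$

*If $g_\star$ is the minimum of $\|\Pi^{\mathcal S}(xy^*)\|_F$ over all extremal pairs, then*

$$
\delta_\varepsilon=\delta_\star-\varepsilon/g_\star+o(\varepsilon)\qquad(\varepsilon\to0).
$$

*Proof.* Let $N=A+\Delta_\star-\mathrm i\omega I$. If $E\in\mathcal S$ annihilates a left or right null vector of $N$, then $N+zE$ is singular for all $z\in\mathbb C$. The minimality of $\|\Delta_\star\|_F$ then forces $\Delta_\star\perp E$.

If the kernel of $N$ had dimension at least 2, every rank-1 matrix would annihilate a nonzero vector in it. This would give $\Delta_\star=0$, which is impossible. Hence $\mathrm i\omega$ has geometric multiplicity 1. By (5.2) it is semisimple, and so it is simple.

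If $\Pi^{\mathcal S}(xy^*)=0$, then (4.1) would again give $\Delta_\star=0$. Thus the real part of the eigenvalue has the nonzero gradient $\Pi^{\mathcal S}(xy^*)/(x^*y)$ on $\mathcal S$. On the ball of radius $\delta_\star$ this real part has a local maximum at $\Delta_\star$. Therefore $\Delta_\star$ is a positive multiple of the gradient.

The extremal pairs form a compact set on which $\|\Pi^{\mathcal S}(xy^*)\|_F$ is continuous, so $g_\star>0$ is attained. Since $N$ has rank $n-1$, we have $\sigma_{\min}(N+E)=|x^*Ey|+O(\|E\|_F^2)$. At a pair attaining $g_\star$, the choice $E=-h\Delta_\star/\delta_\star$ gives

$$
\varepsilon_{\delta_\star-h}\le g_\star h+O(h^2).
$$

For the reverse inequality, apply Lemma 3.2 at a point $\lambda$ where the minimum defining $\varepsilon_\delta$ is attained. As $\delta\uparrow\delta_\star$, the minimizers and their singular vectors stay bounded. Every limit point consists of an extremal pair and its unit null vectors. Hence $D^+\varepsilon_\delta\le-g_\star+o(1)$, and so $\varepsilon_{\delta_\star-h}\ge g_\star h-o(h)$. Inverting the relation $\varepsilon_{\delta_\star-h}=g_\star h+o(h)$ completes the proof. ∎

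## 6. Real sparsity patterns

The preceding bounds apply to a real-linear structure up to the stability radius of its complex span. They fail if that radius is replaced by the real one.

**Theorem 6.1 (Failure for real patterns).**

*(a) For every $k\ge1$ there are a real Hurwitz matrix of dimension $22k+11$ and a real sparsity pattern such that*

$$
\frac1{\varepsilon_\delta}\ge\Bigl(2\Bigl(1-\frac\delta{\delta_\star}\Bigr)\Bigr)^{-2^k}\qquad\text{for }\ \tfrac78\delta_\star\le\delta<\delta_\star.
$$

*(b) There are a fixed real sparsity pattern and real Hurwitz matrices $A_\tau$, $\tau>0$, such that $\delta_\star=2\sqrt2$, the radius $\varepsilon_\star$ is bounded away from zero, and $\varepsilon_{\delta_\star/2}\le\tau$.*

At a nonreal eigenvalue, one real parameter enters two real equations. We use this to encode repeated squaring.

### 6.1. An algebraic system

Let $N=2k+1$. Write vectors in $\mathbb C^N$ as $x=(\alpha_0,\dots,\alpha_{k-1},\beta_0,\dots,\beta_{k-1},\xi)$, and put $\beta_k=\xi$. Let $\mathcal V$ be the subspace on which $\alpha_j=\xi$ for all $j$. Define $F\in\mathbb C^{N\times N}$ by

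$$
\begin{aligned}
(Fx)_{\alpha_j}&=\mathrm i(\xi-\beta_j),\\
(Fx)_{\beta_j}&=\mathrm i(\xi-\beta_j)-(\xi-\beta_{j+1}),\\
(Fx)_\xi&=\xi+\mathrm i(\xi-\beta_0).
\end{aligned}
$$

We consider real diagonal matrices $Z=\operatorname{diag}(a_0,\dots,a_{k-1},b_0,\dots,b_{k-1},c)$ and put $Z_\star=\operatorname{diag}(0,\dots,0,1)$.

**Lemma 6.2.**

*(i) A nonzero $x\in\mathcal V$ satisfies $Zx=Fx$ if and only if $Z=Z_\star$ and $x$ is a multiple of $(1,\dots,1)$.*

*(ii) For $0<t\le\frac14$ there are $Z$ and $x\in\mathcal V$ with $\|Z\|_F\le1-t/2$, $\|x\|\ge1$ and $\|Zx-Fx\|=t^{2^k}$.*

*Proof.* (i) Let $Zx=Fx$. If $\xi=0$, then all $\alpha_j=0$, and the first group of equations gives $\beta_j=0$. So we may assume $\xi=1$. With $a_k=0$, the equations become

$$
\beta_j=1+\mathrm ia_j,\qquad b_j(1+\mathrm ia_j)=a_j+\mathrm ia_{j+1},\qquad c=1+a_0.
$$

Taking real and imaginary parts gives $b_j=a_j$ and $a_{j+1}=a_j^2$. Since $a_k=0$, all $a_j$ and $b_j$ vanish, and $c=1$. The converse is immediate.

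(ii) Take $a_j=b_j=(-t)^{2^j}$, $c=1-t$, $\alpha_j=\xi=1$ and $\beta_j=1+\mathrm ia_j$ for $j<k$. Only the equation with index $\beta_{k-1}$ fails, and its residual has modulus $t^{2^k}$. Finally,

$$
\|Z\|_F^2\le(1-t)^2+\frac{2t^2}{1-t^2}\le(1-t/2)^2\qquad\text{for }t\le\tfrac14.\qquad∎
$$

### 6.2. Embedding into a damped gyroscopic system

With $F_\pm=\frac12(F\pm F^*)$, the matrix

$$
H=\begin{pmatrix}F_+&F_-&0\\-F_-&-F_+&0\\0&0&0\end{pmatrix}\in\mathbb C^{3N\times3N}
$$

is Hermitian and maps $(x,x,x)$ to $(Fx,-Fx,0)$. Write $H=H_R+\mathrm iH_I$, with $H_R$ real symmetric and $H_I$ real skew-symmetric.

Let $B$ be a real $(2N+k)\times3N$ matrix whose kernel in $\mathbb C^{3N}$ is $\{(x,x,x):x\in\mathcal V\}$. Define

$$
Q=\omega_0^2I+\begin{pmatrix}H_R&B^T\\B&0\end{pmatrix},\qquad G=\begin{pmatrix}H_I/\omega_0&0\\0&I\end{pmatrix},\qquad A_0=\begin{pmatrix}0&I\\-Q&-G\end{pmatrix},
$$

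where $\omega_0>0$ is so large that $Q\succeq4I$. The real matrix $A_0$ has dimension $2(5N+k)=22k+10$. We perturb it by

$$
\Delta=\begin{pmatrix}0&0\\W&0\end{pmatrix},\qquad W=\operatorname{diag}(Z,Z',0,0), \tag{6.1}
$$

with independent real diagonal $N\times N$ matrices $Z,Z'$. These perturbations form a real sparsity pattern.

**Lemma 6.3.** *Let $\Delta$ be of the form (6.1) with $\|\Delta\|_F\le3$. Then all eigenvalues of $A_0+\Delta$ have nonpositive real part. One of them lies on the imaginary axis if and only if $Z=-Z'=Z_\star$.*

*Proof.* A number $\lambda$ is an eigenvalue if and only if

$$
(\lambda^2I+\lambda G+Q-W)q=0 \tag{6.2}
$$

for a unit vector $q=(p,w)\in\mathbb C^{3N}\times\mathbb C^{2N+k}$. We have $\kappa=q^*(Q-W)q\ge1$, and so $\lambda\ne0$. Multiply (6.2) by $q^*/\lambda$ and take real parts. This gives

$$
(1+\kappa|\lambda|^{-2})\operatorname{Re}\lambda=-\|w\|^2.
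$$

Hence $\operatorname{Re}\lambda\le0$, with equality only if $w=0$.

In that case the last block row of (6.2) gives $Bp=0$, so $p=(x,x,x)$ with $0\ne x\in\mathcal V$. The third block row gives $(\lambda^2+\omega_0^2)x=0$. After complex conjugation, if necessary, we have $\lambda=\mathrm i\omega_0$. The first two block rows then read $Fx=Zx$ and $-Fx=Z'x$. By Lemma 6.2(i), $Z=-Z'=Z_\star$.

Conversely, for these $Z,Z'$ the choice $x=(1,\dots,1)$, $w=0$, $\lambda=\mathrm i\omega_0$ solves (6.2). ∎

### 6.3. Proof of Theorem 6.1

We add one coordinate and let $\mathcal S$ consist of the matrices $\operatorname{diag}(\Delta,\zeta)$, with $\Delta$ as in (6.1) and $\zeta\in\mathbb R$.

(a) Let $A=\operatorname{diag}(A_0,-\sqrt2)$. By Lemma 6.3, $A$ is Hurwitz and $\delta_\star=\sqrt2$. Put $t=2(1-\delta/\delta_\star)\le\frac14$. Take $Z,x$ from Lemma 6.2(ii), and let $Z'=-Z$ and $q=(x,x,x,0)$. Then $\|\Delta\|_F\le\delta$, $\|q\|\ge\sqrt3$, and

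$$
\Bigl\|(A_0+\Delta-\mathrm i\omega_0I)\begin{pmatrix}q\\\mathrm i\omega_0q\end{pmatrix}\Bigr\|=\sqrt2\,\|Zx-Fx\|=\sqrt2\,t^{2^k}.
$$

Hence $\varepsilon_\delta\le t^{2^k}$.

(b) Fix $k=1$ and let $A_\tau=\operatorname{diag}(A_0-\tau I,-2\sqrt2)$ for $\tau>0$. By Lemma 6.3, the first block remains Hurwitz under structured perturbations of norm at most 3. Thus $\delta_\star=2\sqrt2$. A shift to the left does not decrease the stability radius, so

$$
\varepsilon_\star(A_\tau)\ge\min\{\varepsilon_\star(A_0),2\sqrt2\}>0.
$$

The perturbation with $Z=-Z'=Z_\star$ has norm $\sqrt2=\delta_\star/2$ and produces the eigenvalue $\mathrm i\omega_0-\tau$. Therefore $\varepsilon_{\delta_\star/2}\le\tau$. ∎

**Remark 6.4.** Two features of the example in (a) are necessary. First, the critical eigenvalue is nonreal. For a real matrix and a real pattern, Remark 3.5 and (3.2) limit the blow-up at real $\lambda\ge0$ to first order.

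Second, the pattern does not contain the whole diagonal. If $I\in\mathcal S$, then $A+\Delta+\tau I$ is Hurwitz for $\|\Delta\|_F\le\delta$ and $0\le\tau<(\delta_\star-\delta)/\sqrt n$. Cramer's rule then limits the order to $n$. We do not know the largest order for real patterns that contain the diagonal.

**Remark 6.5.** In [6], $\delta_\star$ is defined by entry of an eigenvalue into the open right half-plane, rather than by first contact with the imaginary axis. The two definitions agree in all theorems above. In Theorem 6.1 this is ensured by the last coordinate. For a complex-linear structure and an extremal pair, the polynomial $z\mapsto\det(A+z\Delta_\star-\mathrm i\omega I)$ is nonzero at $0$ and vanishes at $1$. By Hurwitz's theorem it still has a zero near $1$ when $\mathrm i\omega$ is moved slightly to the right.
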